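# Allocation Rules for the Multiarmed Bandit Problem with Multiple Plays: Unlabelled Markovian Rewards

Claude

*Autonomous unpublished manuscript*

*Abstract*—At every step a player samples $m$ of $N$ finite Markov chains and is shown the $m$ rewards, but not which chain gave which. For two-valued or generic rewards this is the same as being shown only their total. We ask whether the optimal logarithmic regret found by Anantharam, Varaiya, and Walrand for labelled rewards can still be attained. The chains are irreducible and aperiodic with a common support, and the answer depends on that support. For a class containing all birth–death chains on four or more states and all chains with a forced transition, there is for each $m$ and $N$ a rule attaining the labelled constant at every configuration. If instead all transition and initial probabilities are bounded below, every uniformly good rule loses a factor of order at least $m$. In that case, when the $m$ best arms are identical and the remaining arms are fixed, we determine the optimal constant to first order as $m\to\infty$. Explicit quadratic forms in the invariant distributions then take the place of the Kullback–Leibler number.

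## I. INTRODUCTION

We consider the allocation problem of Anantharam, Varaiya, and Walrand [1], [2] when the rewards arrive without the names of the arms. Let $X\subset\mathbb R$ have $d\ge2$ points and let $\Theta\subset\mathbb R$. An arm with parameter $\theta\in\Theta$ yields a Markov chain on $X$ with initial distribution $p_\theta$ and transition matrix $P_\theta$, and it moves only when played. There are $N$ independent arms, with configuration $C=(\theta_1,\dots,\theta_N)$, and $m<N$ of them are played at each step. Write $\pi_\theta$ for the invariant distribution and $\mu(\theta)$ for its mean. Throughout,

$$
\begin{gathered}
\text{the }P_\theta\text{ are irreducible and aperiodic and have the same zeros,}\\
p_\theta>0,\ \text{ and }\mu\text{ is strictly increasing.}
\end{gathered}\tag{1.1}
$$

The concavity, continuity, and denseness conditions of [2] are not imposed.

Let $e_y$ be the unit row vector at $y\in X$. After step $t$ the player sees only the *histogram* $O_t$, the sum of $e_y$ over the $m$ rewards $y$ just obtained. A possibly randomized rule based on these observations is called *unlabelled*. The total reward determines $O_t$ if $d=2$, or more generally if the differences between one point of $X$ and the others are rationally independent. In those cases our results describe a player who sees only the total. The lower bounds apply to such a player for every $X$.

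Let $G(x)=\{y:P_\theta(x,y)>0\}$. Two conditions lead to opposite conclusions. The first is

$$
\text{for every }u\in X\text{ there is }x\in X\text{ with }|G(u)\cap G(x)|\le1.\tag{1.2}
$$

It holds if some state has a single successor. It also holds for birth–death chains with $d\ge4$, where $x$ can be taken to be an endpoint. The second is that, for some $\epsilon>0$,

$$
P_\theta(x,y)\ge\epsilon\quad\text{and}\quad p_\theta(x)\ge\epsilon\qquad\text{for all }x,y\in X,\ \theta\in\Theta.\tag{1.3}
$$

This includes independent rewards with probabilities bounded below. If $d=2$ and $\Theta$ is finite, one of (1.2) and (1.3) always holds.

Let $c_0(C)$ and $c(C)$ be the best coefficients of $\log t$ in the regret with and without labels, as defined in Section II. We prove the following.

1. Under (1.3), $c(C)\ge\kappa m\,c_0(C)$, where $\kappa>0$ depends only on $\epsilon$ (Section III).
2. Under (1.2), $c(C)=c_0(C)$, and a single rule attains this for all $C$ (Sections IV and V).
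3. Suppose $\Theta$ is finite, some transition $x\to y$ is forbidden, and the numbers $\pi_\theta(y)$ are distinct. Then $c(C)\le Kc_0(C)$, with $K$ independent of $m$, $N$, and $C$ (Section V).
4. Under (1.3), if the $m$ best arms are identical and the other arms are fixed, $c(C)/m$ has an explicit limit as $m\to\infty$ (Sections VI and VII).

All limits take $t\to\infty$ first. Our rules wait for events whose probability is exponentially small in $m$, and we make no claim about short horizons. For unequal best arms under (1.3) we prove only the lower bound.

The labelled theory begins with Lai and Robbins [3] for single plays and independent rewards. Moulos [4] gave a finite-time counterpart of [2] for exponential families. The general theory of Graves and Lai [5] requires the state to be observed, and hidden states with single plays are studied in [6]. For independent rewards observed through their total, Rejwan and Mansour [7] obtained a logarithmic upper bound carrying a factor $m$. We know of no earlier determination of the regret for Markovian arms observed in aggregate.

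Section III borrows the "privacy blanket" decomposition of [8]. Gaussian approximations for one shuffled histogram are developed in [9]; Section VI needs such an approximation along a dependent and adaptively controlled sequence. The statistic $W$ of Section IV is a predictive likelihood ratio in the manner of [10]; see [11] for sequential tests of an observed chain. Regressing aggregate counts on their predecessors, as in Section VII, is a classical device; see [12].

## II. SETUP

For the analysis, number the arms so that $\mu_i=\mu(\theta_i)$ is nonincreasing in $i$. Arm $j$ is *$m$-worst* if $\Delta_j=\mu_m-\mu_j>0$. Let $L_s$ be the set played at step $s$, and $T_t(j)$ the number of plays of $j$ up to time $t$. By [2, Lemma 2.1 and (2.10)], the regret differs by a quantity bounded in $t$ from

$$
R_t(C)=E\sum_{s\le t}\Big(\sum_{i\le m}\mu_i-\sum_{i\in L_s}\mu_i\Big)\ \ge\sum_{j\ m\text{-worst}}\Delta_j\,ET_t(j),\tag{2.1}
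$$

and we work with $R_t$. A rule is *uniformly good* if $R_t(C)=o(t^\alpha)$ for all $C\in\Theta^N$ and all $\alpha>0$. Define $c(C)$ as the infimum of $\limsup R_t(C)/\log t$ over uniformly good unlabelled rules.

With $D(\cdot\|\cdot)$ denoting relative entropy, put

$$
I(\theta,\lambda)=\sum_x\pi_\theta(x)D\big(P_\theta(x,\cdot)\|P_\lambda(x,\cdot)\big),\qquad
I_j=\inf_{\lambda\in\Theta,\ \lambda>\theta_m}I(\theta_j,\lambda),
$$

$$
c_0(C)=\sum_{j\ m\text{-worst}}\Delta_j/I_j .
$$

An empty infimum is $\infty$. The letters $K$ and $a$ denote positive constants, independent of time, which may change from line to line.

Let $h$ solve $h(x)-P_\theta h(x)=x-\mu(\theta)$. Then $\mu(\lambda)-\mu(\theta)=\pi_\lambda(P_\lambda-P_\theta)h$, so Pinsker's inequality gives

$$
I(\theta,\lambda)\ge a\,(\mu(\lambda)-\mu(\theta))^2,\tag{2.2}
$$

with $a$ independent of $\lambda$. In particular $I_j>0$ for an $m$-worst arm.

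*Lemma 2.1:* Let the rule be uniformly good, let $j$ be $m$-worst, and let $C'$ be obtained from $C$ by replacing $\theta_j$ with $\lambda>\theta_m$. Let $D_t$ be the relative entropy of the law under $C$, with respect to the law under $C'$, of the history up to $t$ or of any enlargement of that history. Then $\liminf D_t/\log t\ge1$.

*Proof:* The argument is standard [13]. The event $F=\{T_t(j)\le t/2\}$ has probability tending to one under $C$. Under $C'$, each step that omits $j$ costs at least $\mu(\lambda)-\mu_m$, so $F$ has probability $o(t^{\alpha-1})$ for every $\alpha>0$. Now use $D_t\ge \Pr_C(F)\log(1/\Pr_{C'}(F))-\log2$. □

For the labelled history, [2, Lemma 2.1] gives $D_t=I(\theta_j,\lambda)ET_t(j)+O(1)$. Every uniformly good rule therefore obeys the bound of [2],

$$
\liminf R_t(C)/\log t\ge c_0(C).\tag{2.3}
$$

*Lemma 2.2:* Follow a finite irreducible chain through $b$ successive stretches of prescribed lengths, each begun at a stopping time, with $n$ transitions in all. Let $f$ be a function of a transition, with stationary mean $\bar f$. For any starting state, the probability that the stretches are completed and the sum of $f$ over them differs from $n\bar f$ by more than $z+Kb$ is at most $2e^{-az^2/n}$.

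*Proof:* Let $P$ be the transition matrix, and solve $h(x)-Ph(x)=\sum_yP(x,y)f(x,y)-\bar f$. Along the chain, $f(x,y)-\bar f+h(y)-h(x)$ is a bounded martingale difference. The terms in $h$ telescope on each stretch. Apply Azuma's inequality. □

By aperiodicity, the joint state of $m$ arms played together is an irreducible chain, so Lemma 2.2 applies to it.

## III. A LOWER BOUND FOR POSITIVE TRANSITION MATRICES

*Lemma 3.1:* Let $p,q$ be distributions on $X$ with $q\ge\epsilon$. Form the histogram of $b$ independent uniform draws and one further independent draw, taken from $p$ or from $q$. The relative entropy of the first law with respect to the second is at most $\|p-q\|_2^2/(\epsilon(b+1))$.

*Proof:* Relative to the histogram of $b+1$ uniform draws $Z_i$, the two laws have densities $\frac d{b+1}\sum_ip(Z_i)$ and $\frac d{b+1}\sum_iq(Z_i)$. The second is at least $d\epsilon$. Their difference has second moment $d\|p-q\|_2^2/(b+1)$. Bound the relative entropy by the $\chi^2$ divergence. □

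*Theorem 3.1:* Assume (1.3). There is $\kappa>0$, depending only on $\epsilon$, such that for all $m$, $N$, and $C$, every uniformly good unlabelled rule, and every $m$-worst arm $j$,

$$
\liminf_{t\to\infty}\frac{ET_t(j)}{\log t}\ge\frac{\kappa m}{I_j}.
$$

Consequently $\liminf R_t(C)/\log t\ge\kappa m\,c_0(C)$.

*Proof:* Constants in this proof depend only on $\epsilon$; note that $d\le1/\epsilon$. Fix $\lambda>\theta_m$ and take $C'$ as in Lemma 2.1.

Generate each reward of each arm $i\ne j$ by first tossing an independent coin with heads probability $d\epsilon$. On heads the reward is uniform, and on tails it has the residual distribution. Call a reward *masked* if its own coin and the next coin of that arm are both heads. Given all coins and all unmasked rewards, the masked rewards are independent and uniform. Enlarge the history by disclosing these coins and unmasked rewards at time zero. The rule does not use this information.

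A step that omits $j$ contributes nothing to $D_t$. If step $s$ plays $j$, the new observation is the histogram of its reward and of some number $b_s$ of masked rewards. Suppose this is the $n$th play of $j$. Let $p_n,q_n$ be the conditional distributions of its reward, under $C$ and $C'$, given the enlarged history.

We compare $p_n$ and $q_n$ in Hilbert's metric $H(p,q)=\log\max(p/q)+\log\max(q/p)$, with maxima over the common support. Conditioning on the new observation multiplies both by the same likelihood, which does not increase $H$. Multiplying both by $P_{\theta_j}$ contracts $H$ by a factor $\tau<1$ depending only on $\epsilon$, by Birkhoff's theorem [14, ch. 3]. Using $P_\lambda$ instead for the second one adds at most

$$
2\max_{x,y}\big|\log P_{\theta_j}(x,y)/P_\lambda(x,y)\big|\le K\sqrt{I(\theta_j,\lambda)},
$$

by (1.3) and Pinsker's inequality. Since $|p(y)-q(y)|\le H(p,q)$, on every history

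$$
\|p_n-q_n\|_2^2\le K\big(I(\theta_j,\lambda)+\tau^{2(n-1)}\big).\tag{3.1}
$$

The coins that determine $b_s$ are independent of the rewards obtained before step $s$ and of the rule's randomization. Given those, $b_s$ is binomial with parameters $m-1$ and $(d\epsilon)^2$. The conditional mean of $1/(b_s+1)$ is therefore at most $1/(m(d\epsilon)^2)$. The chain rule, Lemma 3.1, and (3.1) now give

$$
D_t\le\frac Km\big(I(\theta_j,\lambda)\,ET_t(j)+1\big).
$$

Apply Lemma 2.1, optimize over $\lambda$, and use (2.1). □

## IV. CONSTRUCTION OF PROBES AND STATISTICS

*Heuristics:* Playing an optimal set costs nothing, and only about $\log t$ exploratory plays are needed. Before each of them the player can wait until all the running arms occupy one chosen state. The arm to be explored is frozen meanwhile. Under (1.2) the state can be chosen so that the other arms cannot obscure its next reward.

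In this section and the next, constants may depend on $m$, $N$, and $C$ unless otherwise stated.

Let $L$ be an ordered set of $m$ arms, and let $j\notin L$. To *probe $j$ at $x$*, play $L$ until the histogram is $me_x$, and then play once with $j$ in place of the last arm of $L$. The waiting time has bounded conditional mean. Any value outside $G(x)$ in the final histogram belongs to $j$.

Assume (1.2). The $b$th *batch* on arm $j$ has two parts.

1. Choose $x$ with $G(x)\ne X$, which exists by (1.2). Probe $j$ at $x$ until a value outside $G(x)$ appears. The state of $j$ is now known. By irreducibility the number of these probes has bounded conditional mean.
2. Repeat $b$ times: if the state of $j$ is $u$, probe at an $x$ with $|G(u)\cap G(x)|\le1$. If a value outside $G(x)$ appears, it is the new state of $j$. Otherwise the new state is the single point of $G(u)\cap G(x)$.

The $b$ transitions of the second part are said to be *read*. The set $L$ may change between batches, and $j$ may be played unread between them.

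Before each read transition from $u$, assign to $y\in G(u)$ the probability

$$
\frac{n(u,y)+1}{\sum_zn(u,z)+|G(u)|},
$$

where $n(\cdot,\cdot)$ counts the transitions of $j$ read so far. Let $W_{jb}(\lambda)$ be the product, over the transitions $u\to y$ read in the first $b$ batches, of this probability divided by $P_\lambda(u,y)$.

*Lemma 4.1:* Assume (1.2). However the batches are scheduled, the following hold.

1. $\Pr\{\sup_bW_{jb}(\theta_j)\ge z\}\le1/z$.
2. There is a random integer $B_j$, with $\Pr\{B_j\ge b\}\le Ke^{-ab}$, such that whenever $b>B_j$ batches have been completed and $n=b(b+1)/2$,

$$
\log W_{jb}(\lambda)\ge(n-Kn^{3/4})\,I(\theta_j,\lambda)-Kn^{3/4}\qquad\text{for all }\lambda\in\Theta.\tag{4.1}
$$

*Proof:* Whether a transition will be read is known before it occurs. For $\lambda=\theta_j$ each factor therefore has conditional mean one, and 1) is the maximal inequality.

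Put $F(x,y)=\pi_{\theta_j}(x)P_{\theta_j}(x,y)$. Let $B_j$ be the last completed batch after which $|n(x,y)-nF(x,y)|>n^{3/4}$ for some $x,y$, or zero if there is none. Lemma 2.2 gives the tail bound.

The product of the predicted probabilities for row $u$ is the reciprocal of the product of two numbers: the multinomial coefficient of that row's counts, and the number of count vectors on $G(u)$ with the same sum. Hence the numerator of $W_{jb}$ is at least $(n+1)^{-d^2}\prod P_{\theta_j}(x,y)^{n(x,y)}$.

For $b>B_j$, each $n(x,y)$ lies between $(n-Kn^{3/4})F(x,y)$ and $(n+Kn^{3/4})F(x,y)$. Use the lower estimate on the nonnegative terms $-\log P_\lambda(x,y)$, and the upper estimate on the nonpositive terms $\log P_{\theta_j}(x,y)$. This gives (4.1). □

We must also estimate the smallest mean in $L$ without leaving $L$. At *precision $k$*, play $L$ for $k^{4m}$ steps and average the polynomials $\prod_y(z-y)^{O_s(y)}$. Let $\hat\mu^-$ and $\hat\mu^+$ be the least and greatest real parts of the roots of the average.

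*Lemma 4.2:* Given any past, with probability at least $1-Ke^{-ak^2}$,

$$
|\hat\mu^--\min_{i\in L}\mu_i|\le1/k,\qquad|\hat\mu^+-\max_{i\in L}\mu_i|\le1/k.\tag{4.2}
$$

*Proof:* By independence, the stationary mean of the polynomial is $\prod_{i\in L}(z-\mu_i)$. Suppose two monic polynomials of degree $m$ have bounded coefficients that differ by at most $\eta$. At a root of either, the other has modulus at most $K\eta$, so it has a root within $(K\eta)^{1/m}$. An error of $ak^{-m}$ in the coefficients thus suffices for (4.2). Apply Lemma 2.2. □

Finally, a *survey of length $n$* plays every set of $m$ arms $n$ times in a row. It estimates the $\mu_i$ by least squares from the average totals and ranks the arms accordingly. Since $m<N$, the sums over these sets determine the $\mu_i$. By Lemma 2.2, given any past, the ranking is *correct*, meaning nonincreasing in the true means, with probability at least $1-Ke^{-an}$.

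## V. AN ASYMPTOTICALLY EFFICIENT UNLABELLED RULE

The rule runs in stages $k=1,2,\dots$. Batches are numbered and accumulated across stages.

1. If $k$ is a power of two, including $k=1$, make a survey of length $\lceil\sqrt k\rceil$. Let $L$ consist of the first $m$ arms, in order, of the latest such survey.
2. Compute $\hat\mu^-$ for $L$ at precision $k$.
3. Call $j\notin L$ *cleared* if, with $b$ its current number of batches, $W_{jb}(\lambda)\ge k^22^k$ for all $\lambda\in\Theta$ with $\mu(\lambda)>\hat\mu^-+2/k$. For each $j\notin L$, perform batches until $j$ is cleared or $b\ge k^5$.
4. If every $j\notin L$ is cleared, play $L$ for $2^k$ steps. Otherwise *fall back*: make a survey of length $k^2$ and play its first $m$ arms for $2^k$ steps.

*Theorem 5.1:* Assume (1.2). For all $m<N$ and every $C\in\Theta^N$, this unlabelled rule satisfies

$$
\lim_{t\to\infty}R_t(C)/\log t=c_0(C).
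$$

*Proof:* Call a stage *good* if the ranking used in step 1 is correct and (4.2) holds. Stage $k$ fails to be good with probability at most $Ke^{-a\sqrt k}$. We establish three assertions.

*A: The final $2^k$ steps of the stages have finite total regret.*

A fallback selects a nonoptimal set with probability at most $Ke^{-ak^2}$. Suppose instead that $L$ is nonoptimal and all other arms are cleared. Some $j\notin L$ has $\mu_j>\min_{i\in L}\mu_i$. For large $k$, either (4.2) fails or $\theta_j$ is among the parameters tested in step 3. In the latter case $W_{jb}(\theta_j)\ge k^22^k$. By Lemmas 4.1 and 4.2, the regret of these steps in stage $k$ is at most $K2^k(e^{-ak^2}+k^{-2}2^{-k})$, which is summable.

*B: Steps 2 and 3 of the stages that are not good, together with the fallback surveys, have finite total regret.*

The length of step 2 is polynomial in $k$. So is the conditional mean length of step 3 given everything before it. This disposes of the stages that are not good.

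In a good stage every tested $\lambda$ has $\mu(\lambda)>\mu_m+1/k$. By (2.2), $I(\theta_j,\lambda)\ge a/k^2$ for every $j\notin L$. If $B_j<k^5$, then at $b=k^5$ the bound (4.1) gives, for large $k$,

$$
\log W_{jb}(\lambda)\ge ak^8-Kk^{15/2}\ge\log(k^22^k).
$$

A fallback in stage $k$ therefore has probability at most $Ke^{-a\sqrt k}$. Its survey costs at most $Kk^2$.

*C: Steps 2 and 3 of the good stages among the first $k$ have regret at most $(c_0(C)+o(1))\,k\log2$.*

In a good stage $L$ is optimal and its last arm has mean $\mu_m$. Step 2 and all waiting are free. A probe of $j$ costs $\mu_m-\mu_j$, so only $m$-worst arms matter.

Every tested $\lambda$ exceeds $\theta_m$. If there is no such parameter, no batch is begun. Otherwise (4.1) gives numbers $b_k$, with $b_k^2/2\sim k\log2/I_j$, such that batch $b$ is begun in one of these stages only if $b-1\le\max(b_k,B_j)$. Given the past, that batch uses at most $b+K$ probes on average. The expected number of probes of $j$ in these stages is thus at most

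$$
\sum_{b\le b_k+1}(b+K)+\sum_b(b+K)\Pr\{B_j\ge b-1\}=(1+o(1))\frac{k\log2}{I_j}.
$$

This proves C.

The surveys of step 1 cost $O(\sqrt k)$ in the first $k$ stages. At most $1+\log_2t$ stages have begun by time $t$. Hence $\limsup R_t(C)/\log t\le c_0(C)$ for every $C$. The rule is therefore uniformly good, and (2.3) completes the proof. □

One forbidden transition can already remove the factor $m$ of Theorem 3.1.

*Theorem 5.2:* Let $\Theta$ be finite. Suppose that $y\notin G(x)$ for some $x,y$, and that the numbers $\pi_\theta(y)$, $\theta\in\Theta$, are distinct. There is $K_0$, depending only on the family, such that for all $m<N$ some unlabelled rule has $\limsup R_t(C)/\log t\le K_0c_0(C)$ for every $C$.

*Proof:* A probe at $x$ shows whether the reward of $j$ is $y$. The return times to $y$ have distinct means $1/\pi_\theta(y)$. Truncated at a sufficiently large fixed level, they therefore have distinct laws $f_\theta$, with a common finite support.

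Let batch $b$ probe at $x$ until $y$ is seen, and then continue through $b$ returns to $y$. The truncated return times are independent with law $f_{\theta_j}$. Form $W_{jb}$ from them as before. The proof of Lemma 4.1 applies with $D(f_{\theta_j}\|f_\lambda)$ in place of $I(\theta_j,\lambda)$.

There are $a_1>0$ and $K_1$, depending only on the family, such that this divergence is at least $a_1$ for $\lambda\ne\theta_j$, and batch $b$ uses at most $K_1b$ probes on average. Assertions A and B are unchanged. In C, the expected number of probes of $j$ is zero if $I_j=\infty$, and otherwise at most $(K_1/a_1+o(1))k\log2$. Take $K_0=(K_1/a_1)\max_{\theta,\lambda}I(\theta,\lambda)$. □

## VI. MANY PLAYS: LOWER BOUND

Assume (1.3) from now on. Fix $\theta^*\in\Theta$ and $r\ge1$ parameters smaller than $\theta^*$. Let $C_m$ consist of $m$ *best* arms with parameter $\theta^*$, followed by $r$ arms with those parameters. Put $P=P_{\theta^*}$.

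Let $V$ be the space of row vectors on $X$ with sum zero. For a distribution $\nu$, let

$$
\Gamma(\nu)=\sum_y\nu(y)\big[\operatorname{diag}P(y,\cdot)-P(y,\cdot)^{\mathsf T}P(y,\cdot)\big].
$$

On $V$ the eigenvalues of $\Gamma(\nu)$ lie in $[\epsilon,1]$. Inverses of covariance matrices are taken on the space of vectors with sum zero. Define

$$
\langle v,v'\rangle_{x,s}=v\,\Gamma(e_xP^s)^{-1}v'^{\mathsf T},
$$

with associated norm $\|\cdot\|_{x,s}$. For $x\in X$, an integer $h\ge1$, and $\delta\in V$, set

$$
Q_{x,h}(\delta)=\|\delta\|_{x,0}^2+\sum_{s=1}^{h-1}\|\delta-\delta P\|_{x,s}^2+\|\delta P\|_{x,h}^2.\tag{6.1}
$$

Let $\mathcal Q$ be the closed convex hull of the forms $Q_{x,h}/h$. It is compact. For each of the $r$ inferior arms put

$$
J_j=\max_{Q\in\mathcal Q}\ \inf_{\lambda\in\Theta,\ \lambda>\theta^*}Q(\pi_\lambda-\pi_{\theta_j}).\tag{6.2}
$$

Since $Q_{x,1}(\delta)\ge\|\delta\|_2^2$ and $\mu(\lambda)-\mu_j\ge\Delta_j$, we have $J_j>0$. It is infinite only when no parameter exceeds $\theta^*$.

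*Heuristics:* Start the best arms at $x$ and play $j$ for $h$ steps. A change $\delta$ in the invariant distribution of $j$ shifts the successive prediction errors of the histogram by $\delta,\ \delta-\delta P,\dots,\delta-\delta P,\ -\delta P$. These errors have covariances close to $m\Gamma(e_xP^s)$, so the information obtained is about $Q_{x,h}(\delta)/2m$. We must show that no adaptive use of the arms does better than a mixture of such experiments.

The following local limit estimate is proved by the usual tilting argument.

*Lemma 6.1:* Let $g$ be the law of the histogram of $n$ independent symbols from a fixed alphabet, each taking every value with probability at least a fixed $\epsilon'>0$. Let $\bar g$ and $\Lambda$ be its mean and covariance. Then

$$
\frac{g(z-v)}{g(z)}=1+v\Lambda^{-1}(z-\bar g)^{\mathsf T}+o(n^{-1/2}).
$$

This holds uniformly over such laws, over histograms $z$ with $\|z-\bar g\|\le n^{0.6}$, and over bounded integer vectors $v$ with sum zero.

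*Proof:* Tilt each symbol by $e^{w(y)}$, where $w$ has sum zero, and call the resulting law $g_w$. For $\|w\|\le1$, the mean of $g_w$ divided by $n$ has a uniformly positive definite derivative in $w$ and a bounded second derivative. So $g_w$ has mean $z$ for some

$$
w=(z-\bar g)\Lambda^{-1}+O(n^{-0.8}).
$$

The required ratio equals $e^{w\cdot v}g_w(z-v)/g_w(z)$, and $e^{w\cdot v}=1+w\cdot v+O(n^{-0.8})$.

Drop one coordinate, leaving $d'$ of them, and let $\chi$ be the characteristic function of $g_w$ centered at $z$. We have $|\chi(\xi)|\le e^{-an\|\xi\|^2}$ on $[-\pi,\pi]^{d'}$. On compact sets, $\chi(\xi/\sqrt n)$ differs by $o(1)$ from a centered Gaussian characteristic function whose covariance is bounded above and below. Fourier inversion shows that $n^{d'/2}g_w(z)$ is bounded below, and that

$$
n^{(d'+1)/2}\big[g_w(z-v)-g_w(z)\big]=(2\pi)^{-d'}\int\sqrt n\,\big(e^{i\xi\cdot v/\sqrt n}-1\big)\chi(\xi/\sqrt n)\,d\xi,
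$$

the integral being over $[-\pi\sqrt n,\pi\sqrt n]^{d'}$. The integrand is dominated by $K\|\xi\|e^{-a\|\xi\|^2}$ and differs by $o(1)$ from an odd function. The integral therefore tends to zero. □

*Theorem 6.1:* Assume (1.3) and let $\zeta>0$. For all sufficiently large $m$, every uniformly good unlabelled rule satisfies, at $C_m$ and for each inferior arm $j$,

$$
\liminf_{t\to\infty}\frac{ET_t(j)}{\log t}\ge\frac{2m}{J_j+\zeta}.
$$

*Proof:* Write $\theta=\theta_j$. Fix $\lambda>\theta^*$, take $C'$ as in Lemma 2.1, and put $\delta=\pi_\lambda-\pi_\theta$. Fix $y_0\in X$, an integer $M\ge2$, and $\eta>0$ with $(2d+3)\eta<1/2$.

In this proof $K$ depends only on $\epsilon$. The symbols $O$ and $o$ refer to $m\to\infty$ with $\epsilon,r,\eta,M$ fixed, and are uniform in $t$, $\lambda$, and the rule. Every matrix of the family contracts $V$ in $\ell^1$ by the factor $\rho=1-\epsilon$.

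*A: An enlarged history.*

A *block* opens when $j$ is played and no block is open. It closes with the first step that omits $j$, or with the $M$th play of $j$ in the block, whichever comes first. In the second case the last step is called a *cut*. All rewards obtained outside blocks, and all rewards of inferior arms other than $j$, are disclosed with their labels.

We maintain the following property whenever no block is open. Given the enlarged history, the future rewards of the best arms are independent across arms and independent of arm $j$. Moreover, each best arm has a known *type*, which determines the law of its next reward. The types are the states $x\in X$, with law $P(x,\cdot)$; "not yet played"; and $d+1$ types created by cuts.

When a block opens, sort the best arms selected for its first step by type. A type $\sigma$ with $n_\sigma\ge\eta m$ such arms is a *class*, and the arms in the classes form the *pool*. Put $n=\sum_\sigma n_\sigma$ and $w_\sigma=n_\sigma/n$. For large $m$,

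$$
n\ge(1-(2d+3)\eta)\,m.\tag{6.3}
$$

During the block we disclose the following.

1. The rewards of best arms outside the pool are given with labels. A pool arm that is not selected leaves the pool, and its current state is disclosed before the step is played. At most $r$ arms leave per step.
2. At step $s$ of the block, the histogram of the rewards of each class is given, with one modification. If $j$ is played and yields $Y_s$, the vector $e_{Y_s}-e_{y_0}$ is added to the histogram of one class $\sigma_s$. The $\sigma_s$ are independent with law $w$ and are not disclosed. Call the resulting vectors $Z_{\sigma,s}$.
3. At a closing step that is not a cut, the labelled rewards of the pool are then given.
4. At a cut, each pool arm is independently *flagged* with probability $d\epsilon/2$. A flagged arm will draw its next reward uniformly. An unflagged arm now at $y$ will draw it from $(P(y,\cdot)-\epsilon/2)/(1-d\epsilon/2)$. This leaves the law of the arm unchanged. The histograms in 2) are taken over pairs (reward, flag), and the term of $j$ is added to the flagged part. The flags and the unflagged rewards are then given with labels.

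The observations of the rule are functions of these data. The required property is restored when the block closes, because the undisclosed state of a flagged arm does not affect its future. The law of every next reward is bounded below by $\epsilon/2$.

*B: The information in one step of a block.*

Condition on the enlarged history at the opening of a block. Let $U=(Y_1,\dots,Y_{M+1},\sigma_1,\dots,\sigma_M)$, where the $Y_s$ are the next rewards of $j$. Under $C_m$ they form a $P_\theta$-chain with some initial law $p\ge\epsilon$. Under $C'$ they form a $P_\lambda$-chain with some initial law $q\ge\epsilon$.

Given $U$, the data of the block have the same law under both configurations. The ratio of the two laws of $U$ is bounded above and below in terms of $\epsilon$ and $M$. Hence the same is true of the ratio $f'/f$ of the two predictive laws of each disclosure. That disclosure contributes $E\psi(f'/f)$ to the relative entropy, where $\psi(u)=u-1-\log u$.

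Given $U$ and the disclosed data, the arms remaining in a class are exchangeable. The labelled data in 3) and 4) are therefore uniformly random arrangements of counts that are already known, and they contribute nothing. The rewards of arms outside the pool also contribute nothing. There remain the states of departing arms and the vectors $Z_{\sigma,s}$.

Let $\nu_{\sigma,s}$ be the law of the $s$th next reward of an arm of type $\sigma$, including the flag at a cut. Call step $s$ *typical* if $\|Z_{\sigma,s}-n_\sigma\nu_{\sigma,s}\|_1\le m^{0.55}$ for every class. Each $Z_{\sigma,s}$ is within $O(1)$ of the histogram of $n_\sigma$ independent draws from $\nu_{\sigma,s}$. By Hoeffding's inequality, the block contains an atypical step with probability $o(1/m)$. Since $\psi(f'/f)$ is bounded, the disclosures from the first atypical histogram onward contribute $o(1/m)$. Suppose then that all steps before $s$ were typical.

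The state of a departing arm is a uniform draw from the current histogram of its class. All entries of that histogram are of order $m$, and they depend on $U$ only by $O(1)$. The likelihood thus depends on $U$ only through a factor $1+O(1/m)$. This disclosure contributes $O(m^{-2})$ and changes both posterior laws of $U$ by $o(1)$.

Next consider $z=(Z_{\sigma,s})_\sigma$. For $s\ge2$, the disclosed data determine the number of arms of each class in each state to within one. For $s=1$ the types are known exactly. So, given $U$, the vector $z$ has the law of a sum of two independent terms.

- The first consists of the class histograms of all but $O(1)$ of the pool arms. Its law $g$ is a product over classes and does not depend on $U$. Let $\bar g_\sigma$ and $\Lambda_\sigma$ be its means and covariances.
- The second, $v=(v_\sigma)$, is bounded. It consists of the rewards of the remaining pool arms and the term of $j$.

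The class totals of $v$ are fixed. After translating $z$ and $v$ by a fixed vector, we may take each $v_\sigma$ to have sum zero. By Lemma 6.1 applied to each class, the likelihood of a typical $z$ given $U$ is

$$
g(z)\Big[1+\sum_\sigma E(v_\sigma\mid U)\,\Lambda_\sigma^{-1}(z_\sigma-\bar g_\sigma)^{\mathsf T}+o(m^{-1/2})\Big].
$$

The bracket is $1+O(m^{-0.45})$. By induction on $s$, both posterior laws of $U$ stay within $o(1)$ of their priors as long as the steps are typical.

Let $\gamma_\sigma$ be the predictive mean of $v_\sigma$ under $C'$ minus that under $C_m$. For typical $z$ we have $f(z)=(1+o(1))g(z)$ and

$$
f'(z)/f(z)=1+\sum_\sigma\gamma_\sigma\Lambda_\sigma^{-1}(z_\sigma-\bar g_\sigma)^{\mathsf T}+o(m^{-1/2}).
$$

Since $\psi(1+u)\sim u^2/2$ as $u\to0$, step $s$ contributes at most

$$
\tfrac12\sum_\sigma\gamma_\sigma\Lambda_\sigma^{-1}\gamma_\sigma^{\mathsf T}+o(1/m).\tag{6.4}
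$$

We now evaluate (6.4). Let $u_s$ indicate that $j$ is played at step $s$, and put $u_0=0$. Let $\phi_0=0$ and $\phi_s=qP_\lambda^{s-1}-pP_\theta^{s-1}$. Apart from terms that do not depend on $U$, the conditional mean of $v_\sigma$ at a step that is not a cut is

$$
u_s1\{\sigma_s=\sigma\}(e_{Y_s}-e_{y_0})-u_{s-1}1\{\sigma_{s-1}=\sigma\}(e_{Y_{s-1}}-e_{y_0})P.
$$

Therefore $\gamma_\sigma=w_\sigma(u_s\phi_s-u_{s-1}\phi_{s-1}P)+o(1)$. Moreover,

$$
\|\phi_s-\delta\|_1\le\rho^{s-1}\omega\quad(s\ge1),\qquad\text{where }\ \omega=\|p-\pi_\theta\|_1+\|q-\pi_\lambda\|_1.
$$

For a class of type $x\in X$, typicality gives $\Lambda_x=nw_x(\Gamma(e_xP^{s-1})+o(1))$.

Call the block *regular* if all its classes have types in $X$. A step of a regular block that is not a cut then contributes at most

$$
\frac1{2n}\Big[\sum_xw_x\|u_s\delta-u_{s-1}\delta P\|_{x,s-1}^2+K\rho^s\omega+o(1)\Big].\tag{6.5}
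$$

For a class of any other type, $\Lambda_\sigma/n_\sigma$ is uniformly positive definite and lies within $K\rho^s+o(1)$ of $\Gamma(e_{y_0}P^{s-1})$. Counting its weight with that of $y_0$, we obtain (6.5) for irregular blocks, with an extra $K\rho^s$ in the bracket.

At a cut, $\|\gamma_\sigma\|\le Kw_\sigma+o(1)$ and the eigenvalues of $\Lambda_\sigma$ are at least $nw_\sigma/K$. There (6.4) is at most $K/m$.

*C: Summing over blocks.*

Write $T=T_t(j)$. By time $t$ there are at most $T$ blocks and at most $T/M$ cuts. If no block is open after a step other than a cut, all but at most $r$ best arms have types in $X$. So once $\eta m>r$, an irregular block opens either at time one or immediately after a cut. There are at most $1+T/M$ such blocks.

Suppose a block is typical throughout and contains $h\ge1$ plays of $j$. By the statement about posteriors in B, the next block has initial laws $pP_\theta^h+o(1)$ and $qP_\lambda^h+o(1)$. Its value of $\omega$ is then at most $\rho\omega+o(1)$. In every case $\omega\le4$. The expected sum $\Omega$ of the $\omega$'s over blocks opened by time $t$ thus satisfies $\Omega\le4+\rho\Omega+o(1)ET$. Hence $\Omega\le K+o(1)ET$.

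If a block contains $h$ plays of $j$ up to time $t$, the quadratic terms in (6.5) add up to at most $\sum_xw_xQ_{x,h}(\delta)$. Put

$$
Q_t=\frac1{ET}\,E\sum_{\text{blocks}}\sum_xw_xQ_{x,h}.
$$

The $h$'s add up to $T$, so $Q_t\in\mathcal Q$. The expectation is under $C_m$, so $Q_t$ does not depend on $\lambda$. With (6.3), the chain rule gives

$$
D_t\le\frac{ET\,\big[Q_t(\pi_\lambda-\pi_\theta)+K/M+o(1)\big]+K}{2m(1-(2d+3)\eta)}.
$$

Take times along which $ET/\log t$ tends to its lower limit and $Q_t$ converges to some $Q\in\mathcal Q$. Apply Lemma 2.1 along these times for each $\lambda>\theta^*$. Since $\inf_\lambda Q(\pi_\lambda-\pi_\theta)\le J_j$,

$$
\liminf_{t\to\infty}\frac{ET}{\log t}\ge\frac{2m(1-(2d+3)\eta)}{J_j+K/M+o(1)}.
$$

Choose $\eta$ small and $M$ large, and then take $m$ large. □

## VII. MANY PLAYS: A MATCHING RULE

The rule constructed here is uniformly good over all configurations. Unlike that of Section V, it is tuned to the configuration $C_m$.

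*Theorem 7.1:* Assume (1.3). For the configurations $C_m$ of Section VI,

$$
\lim_{m\to\infty}\frac{c(C_m)}m=\sum_{j\ m\text{-worst}}\frac{2\Delta_j}{J_j}.
$$

*Proof:* The lower bound follows from Theorem 6.1 and (2.1).

For the upper bound, suppose first that some parameter exceeds $\theta^*$, and fix $0<\zeta<\min_jJ_j/5$. Consider an inferior arm $j$, and write $\pi=\pi_{\theta_j}$ and $\delta_\lambda=\pi_\lambda-\pi$. By (6.2) there is a finite list of pairs $(x,h)$, with $\ell=\sum h$, such that $Q=\ell^{-1}\sum Q_{x,h}$ satisfies

$$
Q(\delta_\lambda)\ge J_j-\zeta\qquad\text{for all }\lambda>\theta^*.
$$

Repeating the list makes $\ell$ as large as we wish without changing $Q$.

Let $L=\{1,\dots,m\}$. A *round* on $j$ does the following for each pair $(x,h)$ in the list. Play $L$ until the histogram is $me_x$. Then play $h$ times with $j$ in place of arm $m$, and then play $L$ once.

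Call the last $h+1$ histograms $O_1,\dots,O_{h+1}$, and put $O_0=(m-1)e_x$. With $u_s=1\{1\le s\le h\}$, define

$$
Z_s=O_s-O_{s-1}P-(u_s\pi-u_{s-1}\pi P)-1\{s=h+1\}e_xP\ \in V.
$$

The *score* of the round is the linear function

$$
S(\delta)=\sum_{(x,h)}\ \sum_{s=1}^{h+1}\langle u_s\delta-u_{s-1}\delta P,\ Z_s\rangle_{x,s-1},\qquad\delta\in V,\ \|\delta\|_1\le2.
$$

Suppose all arms of $L$ have parameter $\theta^*$. Then $Z_s=\xi_s+f_s-f_{s-1}P$. Here $f_s=u_s(e_{Y_s}-\pi)$ comes from the reward $Y_s$ of arm $j$. The term $\xi_s$ is the sum of $e_{y'}-e_yP$ over the transitions $y\to y'$ made at step $s$ by arms of $L$. Accordingly $S=S'+S''$, where $S'$ involves only the $\xi_s$ and $S''$ only the next $\ell$ rewards of $j$. Given the past, $S'$ and $S''$ are independent.

Given the past at the end of the wait, the part of $S'(\delta)$ belonging to $(x,h)$ is a sum of $m$ independent, bounded, centered terms, one for each arm. By orthogonality of martingale differences, each of the first $m-1$ has variance $Q_{x,h}(\delta)$. Expanding the moment generating functions gives

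$$
E\big[e^{-S'(\delta)/m}\mid\text{past}\big]\le\exp\big(\ell Q(\delta)/2m+O(m^{-2})\big).\tag{7.1}
$$

The variable $S''$ is bounded independently of $m$. The $i$th reward of $j$ in the round has a conditional law within $K\rho^i$ of its invariant law. So if $j$ has parameter $\lambda$, the conditional mean of $S''(\delta_\lambda)$ is within $K$ of $\ell Q(\delta_\lambda)$. If $j$ has parameter $\theta_j$, the conditional mean of every $S''(\delta)$ is within $K$ of zero. Here $K$ depends only on $\epsilon$, and we fix $\ell\ge2K/\zeta$. With (7.1), for large $m$ and uniformly in $\lambda>\theta^*$,

$$
E_\lambda\big[e^{-S(\delta_\lambda)/m}\mid\text{past}\big]\le\exp\big(-\ell(J_j-3\zeta)/2m\big).
$$

After $n$ rounds, call $j$ *cleared* if the sum of its scores is at most $\zeta n\ell$ for every $\delta\in V$ with $\|\delta\|_1\le2$. If $j$ has parameter $\lambda>\theta^*$, Markov's inequality bounds the probability of completing $n$ rounds and being cleared by

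$$
\exp\big(-n\ell(J_j-5\zeta)/2m\big).\tag{7.2}
$$

From here on $m$ is fixed, and constants may depend on it. If $j$ has parameter $\theta_j$, the probability of completing $n$ rounds without being cleared is at most $Ke^{-an}$. This follows from Azuma's inequality at the finitely many extreme points $\delta=e_x-e_y$.

Stage $k$ of the rule is as follows. Compute $\hat\mu^\pm$ for $L$ at precision $k$. If either differs from $\mu(\theta^*)$ by more than $1/k$, fall back as in Section V. Otherwise bring the total number of rounds on each $j\notin L$ up to

$$
n_k=\Big\lceil\frac{2m\log(k^22^k)}{\ell\,(J_j-5\zeta)}\Big\rceil .
$$

If all these arms are cleared, play $L$ for $2^k$ steps. If not, fall back.

This rule is uniformly good. Under any configuration, the part of stage $k$ before its final $2^k$ steps has mean length polynomial in $k$. The final steps use a nonoptimal set only in one of three cases.

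- A fallback survey errs. This has probability at most $Ke^{-ak^2}$.
- Some arm of $L$ has a parameter other than $\theta^*$, yet the check on $\hat\mu^\pm$ is passed. By Lemma 4.2 this has probability at most $Ke^{-ak^2}$.
- All arms of $L$ have parameter $\theta^*$, and an arm with a larger parameter is cleared. By (7.2) this has probability at most $rk^{-2}2^{-k}$.

Thus $R_t$ is bounded by a polynomial in $\log t$.

Under $C_m$, all plays of $L$ are free. A fallback in stage $k$ has probability at most $Ke^{-ak}$, so fallbacks have finite total regret. The rounds on $j$ in the first $k$ stages cost at most $\Delta_j\ell n_k$. Since at most $1+\log_2t$ stages have begun by time $t$,

$$
c(C_m)\le\sum_j\frac{2m\Delta_j}{J_j-5\zeta}
$$

for all large $m$. Let $\zeta\to0$.

If no parameter exceeds $\theta^*$, omit the rounds. The third case above cannot occur, and the same argument gives $c(C_m)=0$. □

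For two-valued rewards, where the histogram is equivalent to the total, the result reduces to one number. Let $X=\{0,1\}$, and put

$$
\beta=P(1,1)-P(0,1),\qquad\gamma_{x,s}=\sum_yP^s(x,y)P(y,0)P(y,1),
$$

$$
\frac1v=\sup_{x,\,h\ge1}\ \frac1h\Big[\frac1{\gamma_{x,0}}+\sum_{s=1}^{h-1}\frac{(1-\beta)^2}{\gamma_{x,s}}+\frac{\beta^2}{\gamma_{x,h}}\Big].
$$

*Corollary 7.1:* Assume (1.3), let $X=\{0,1\}$, and suppose that the means $\mu(\lambda)$, $\lambda\in\Theta$, accumulate at $\mu^*=\mu(\theta^*)$ from above. For a player who sees only the total reward,

$$
c(C_m)\sim2mv\sum_{j\ m\text{-worst}}\frac1{\Delta_j},\qquad\text{and}\qquad v\le\mu^*(1-\mu^*)\,\frac{1-\beta^2}{1+\beta^2}.
$$

If the best arms have independent rewards, then $v=\mu^*(1-\mu^*)$. At given means, correlation of either sign in the best arms therefore strictly lowers the leading constant.

*Proof:* For $\delta=(-z,z)$ we have $\delta P=\beta\delta$ and $\|\delta\|_{x,s}^2=z^2/\gamma_{x,s}$. Hence $J_j=\Delta_j^2/v$, and Theorem 7.1 gives the first assertion.

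When $x$ has law $\pi_{\theta^*}$, the mean of $\gamma_{x,s}$ is $\mu^*(1-\mu^*)(1-\beta^2)$. Taking $h=1$ and applying Jensen's inequality gives the bound on $v$. If $\beta=0$, every $\gamma_{x,s}$ equals $\mu^*(1-\mu^*)$. □
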